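# A SHARP SERIES TEST FOR PARABOLIC DIFFERENCE QUOTIENTS AT ALMOST EVERY SUBGRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the composition of a piecewise linear-quadratic convex function with a $\mathcal C^2$ mapping, Rockafellar showed under a constraint qualification that parabolic second derivatives exist and are dual to second-order epi-derivatives. We show that their existence does not extend to general convex functions, even generically. For every concave modulus of continuity weaker than Lipschitz, a convex function on $\mathbb R^2$ is constructed whose gradient has that modulus and for which, at the minimizer of almost every linear perturbation, the parabolic derivative fails to exist in a direction where the second epi-derivative is finite. The possible growth of the difference quotients in such directions, at almost every subgradient, is determined exactly by a series test. For finite convex functions the growth is $o((\log 1/t)^p)$ for every $p>1$ but need not be $O(\log 1/t)$. For log-Lipschitz gradients the same holds with $\log\log$ in place of $\log$. The upper bounds come from a maximal inequality for the sections of an arbitrary convex function.

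## 1. Introduction

Second-order information about a nonsmooth function can be collected in two ways. One can follow the function along parabolas with a prescribed tangent, or one can take an epigraphical limit, in which the tangent direction may be approached at any speed. We compare the two for the family of problems

$$\text{minimize } f(x)-v\cdot x\ \text{ over } x\in\mathbb R^n,\qquad f(x)=g(F(x)).\tag{$\mathrm P_v$}$$

Here $F:\mathbb R^n\to\mathbb R^d$ is of class $\mathcal C^2$, and $g$ is a closed proper convex function with effective domain $D$. The *basic constraint qualification* holds at $x\in\operatorname{dom}f$ if no nonzero $y\in N_D(F(x))$ has $y\nabla F(x)=0$. Let $G$ be the set of pairs $(x,v)$ such that it holds at $x$ and $v\in\partial f(x)=\partial g(F(x))\nabla F(x)$. Convex functions $f$ are covered by taking $F$ to be the identity, and $G$ is then the graph of $\partial f$.

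For $(x,v)\in G$ put

$$\varphi_{x,v,t}(\xi)=\frac{f(x+t\xi)-f(x)-t\,v\cdot\xi}{\frac12t^2},\qquad f''_{x,v}(\xi)=\liminf_{t\downarrow0,\ \xi'\to\xi}\varphi_{x,v,t}(\xi').\tag{1.1}$$

If the functions $\varphi_{x,v,t}$ epi-converge as $t\downarrow0$, then $f$ is twice epi-differentiable at $x$ relative to $v$, and $f''_{x,v}$ is its second epi-derivative. The parabolic quotients are

$$\frac{f(x+t\xi+\frac12t^2\eta)-f(x)-tf'_x(\xi)}{\frac12t^2},\tag{1.2}$$

where $f'_x$ is the first epi-derivative. Ben-Tal and Zowe [1] took pointwise limits of such quotients. Rockafellar [2] defined the parabolic derivative as their epi-limit in $\eta$.

When $g$ is piecewise linear-quadratic, both derivatives exist throughout $G$, and each determines the other [2, Theorems 4.5–4.7]. In particular, if $f''_{x,v}(\xi)<\infty$, the distance

$$d(t)=\operatorname{dist}\big((x+t\xi,\ f(x)+t\,v\cdot\xi),\ \operatorname{epi}f\big)\tag{1.3}$$

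from the tangent ray to the epigraph is $O(t^2)$. For $f$ Lipschitzian near $x$, this says that $\varphi_{x,v,t}(\xi)$ and the quotients (1.2) stay bounded above.

Part of this theory survives without special structure. Every closed proper convex function is twice epi-differentiable at almost every point of $G$, by Rockafellar [3]. Here and below, "almost every" on $G$ refers to $n$-dimensional Hausdorff measure. A property that holds almost everywhere on $G$ holds, for Lebesgue almost every $v$, at all $x$ with $(x,v)\in G$. We ask whether parabolic derivatives exist in the same generic sense, and if they do not, how large $d(t)/t^2$ can be. The answer is expressed in the following terms.

**DEFINITION 1.1.** A *gauge* is a continuous, nonincreasing, unbounded function $m:(0,1]\to[1,\infty)$ such that $m(1)=1$ and $tm(t)$ is nondecreasing. Its *scales* are the numbers $t_i=\max\{t\mid m(t)=2^i\}$ for $i\ge0$. A function on $\mathbb R^n$ is of *class $\mathcal C^{1,m}$* if it is differentiable and its gradient has, locally, a modulus of continuity $c\,tm(t)$. A *weight* is a nonincreasing function $\kappa:(0,1]\to[1,\infty)$.

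The monotonicity of $tm(t)$ gives

$$t_{i+k}\le2^{-k}t_i,\qquad t_i\le 2^{-i}.\tag{1.4}$$

Everything turns on the series

$$\sum_{i=0}^\infty\frac1{\kappa(t_i)}.\tag{1.5}$$

If it converges and $f$ is of class $\mathcal C^{1,m}$, then $d(t)=o(t^2\kappa(t))$ at almost every point of $G$, for all $\xi$ with $f''_{x,v}(\xi)<\infty$. For $m(t)=1/t$ no smoothness or finiteness of $f$ is needed. If the series diverges, there is a convex function of class $\mathcal C^{1,m}$ on $\mathbb R^2$ for which, for almost every $v$, even $d(t)=O(t^2\kappa(t))$ fails in one such direction.

**EXAMPLE 1.2.** For $m(t)=1/t$, the series converges exactly when $\int_0^1dt/(t\kappa(t))<\infty$. Thus for an arbitrary closed proper convex $g$, the estimate $O(t^2)$ is replaced almost everywhere by $o(t^2(\log1/t)^p)$ for every $p>1$. The estimate $O(t^2\log1/t)$ can fail for almost every $v$.

**EXAMPLE 1.3.** The gauge $m(t)=t^{\alpha-1}$, $0<\alpha<1$, leads to the same integral. Hölder continuity of the gradient therefore brings no improvement, however close $\alpha$ is to $1$.

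**EXAMPLE 1.4.** Log-Lipschitz gradients correspond to $m(t)=1+\log(1/t)$, with $t_i=\exp(1-2^i)$. The generic estimate is now $o(t^2(\log\log1/t)^p)$ for every $p>1$, and $O(t^2\log\log1/t)$ can fail.

**EXAMPLE 1.5.** Every concave modulus of continuity that is not $O(t)$ has the form $c\,tm(t)$ on $(0,1]$ for some gauge $m$, and the series diverges for $\kappa\equiv1$. We shall deduce that no such modulus ensures the generic existence of parabolic derivatives of convex functions. A Lipschitz gradient does ensure it.

Earlier work on this comparison has mostly concerned a single point. Chaney [4] found a duality like that of [2] for a class of finite functions. Ioffe [5] and Cominetti [6] treated more general outer functions. Conditions under which parabolas carry all the second-order information were developed by Bonnans, Cominetti and Shapiro [7], Rockafellar and Wets [8, Chapter 13], Mohammadi, Mordukhovich and Sarabi [9], and Mohammadi and Sarabi [10]. The chain rule for twice epi-differentiability in [10] assumes that the outer function has parabolic derivatives. Our example shows that a generic linear perturbation cannot be relied on to secure that assumption. The earlier counterexamples known to us, such as the one in [8, p. 636] and [10, Example 3.5], exhibit a failure at one chosen point.

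There are also results about almost every $v$. Drusvyatskiy and Lewis [11] proved generic nondegeneracy, which is a first-order property. Schneider [12] proved that a typical convex body has infinite curvature in every tangent direction for almost every normal. That is a different phenomenon from ours, which occurs in directions where the epigraphical curvature is finite. We know of no earlier almost-everywhere rate for (1.3), from above or below.

Several of our tools are adapted from elsewhere. The comparison of overlapping sections in §2 is a version of the Macbeath region argument of Ewald, Larman and Rogers [13]. The relation between the shape of a section and the size of the Hessian in it is central to the work of De Philippis, Figalli and Savin [14, 15]. Those papers assume that the Monge–Ampère density lies between positive constants, and we have no such hypothesis. The construction in §4 superposes rank-one oscillations at separated scales, a device familiar from convex integration and from laminate counterexamples such as [16].

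We prove the maximal inequality in §2 and derive the upper bound from it in §3. The main result is the construction in Theorem 4.2. Its consequences for the theorems of [2] close the paper.

## 2. Sections of a convex function

Let $u$ be a finite convex function on a bounded open convex set $\Omega\subset\mathbb R^n$. By Alexandrov's theorem, the set $\Omega_2$ of points $a$ where $u$ has a second-order Taylor expansion has full measure in $\Omega$. Denote the matrix in that expansion by $\nabla^2u(a)$. We write $|S|$ for the volume of a set $S$, $B$ for the open unit ball, and

$$\Delta u(z;y)=u(z+y)+u(z-y)-2u(z).$$

In this section $C$ denotes constants that depend only on $n$.

By a *section* we mean a pair $\sigma=(a,h)$ with $a\in\Omega_2$ and $h>0$. We call $h$ its *height* and define

$$u_a(b)=u(b)-u(a)-\nabla u(a)\cdot(b-a),\qquad S=S(a,h)=\{b\in\Omega\mid u_a(b)<h\},$$

$$\Theta(a,h)=\frac1h\sup_{b\in S}\ (b-a)\cdot\nabla^2u(a)(b-a).\tag{2.1}$$

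Thus $\Theta$ measures how far the Taylor quadratic overestimates $u_a$ on $S$. The *level* of $\sigma$ is the integer $l$ with

$$2^l\le|S|^{1/n}/\sqrt h<2^{l+1}.$$

By John's theorem we can choose a point $c$ and an open ellipsoid $E$ centered at $0$ such that $c+E\subset S\subset c+nE$. The set $Z_\sigma=c+\frac12E$ is the *core* of $\sigma$. Since $u_a$ is convex, vanishes at $a$, and $S-a\subset2nE$, we have

$$u_a(b)<\lambda h,\quad\lambda\ge1\quad\Longrightarrow\quad b-a\in2n\lambda E.\tag{2.2}$$

Primes will mark the objects belonging to a second section $\sigma'=(a',h')$. We say that $\sigma'$ is *attached* to $\sigma$ if their cores meet and $h'\le2h$.

**PROPOSITION 2.1.** *If $\sigma'$ is attached to $\sigma$, then*

$$E'\subset24nE,\qquad S'\subset c+49n^2E,\qquad(h'/h)E\subset24nE',\tag{2.3}$$

$$|(\nabla u(a')-\nabla u(a))\cdot y|\le8h\quad\text{for all }y\in E.\tag{2.4}$$

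*Proof.* Let $z$ lie in both cores, so that $z+\frac12E\subset S$ and $z+\frac12E'\subset S'$. The functions $u$, $u_a$, $u_{a'}$ have the same second differences, and the last two are nonnegative.

For $y\in\frac12E'$ we have $\Delta u(z;y)<2h'\le4h$. Hence $u_a(z\pm y)\le\Delta u(z;y)+2u_a(z)<6h$, and (2.2) gives $y\in12nE$. This is the first inclusion. The second follows because $S'\subset z+2nE'$.

Now let $y=(h'/2h)y_0$ with $y_0\in\frac12E$. By convexity, both of the numbers $u_a(z\pm y)-u_a(z)$ are less than $h'/2$. Their sum is nonnegative, so both are less than $h'/2$ in absolute value. Consequently

$$|u_a(z+y)-u_a(z-y)|<h',\qquad\Delta u(z;y)<h',\qquad0\le u_{a'}(z\pm y)<3h'.$$

The last inequality and (2.2) give $y\in6nE'$. The function $u_a-u_{a'}$ is affine with gradient $\nabla u(a')-\nabla u(a)$, so we also get $|(\nabla u(a')-\nabla u(a))\cdot y|\le2h'$. Since $y$ ranges over $(h'/4h)E$, the third inclusion and (2.4) follow. ∎

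**THEOREM 2.2.** *Let $\mathcal F$ consist of all sections of one given level, or of all sections of one given height. There is a measurable function $\Theta^*:\Omega\to[0,\infty]$ such that*

$$\Theta(a,h)\le\Theta^*(a)\ \text{ for all }(a,h)\in\mathcal F,\qquad\int_\Omega\Theta^*\le C|\Omega|.$$

*Proof.* Let $M\ge24n$ be a constant, to be fixed below in terms of $n$. Suppose that $\sigma,\sigma'\in\mathcal F$ and that $\sigma'$ is attached to $\sigma$. Call $\sigma'$ *near* $\sigma$ if $E'/\sqrt{h'}\subset ME/\sqrt h$, and *far* from $\sigma$ otherwise. If the height is fixed, there are no far sections, by (2.3). If the level is fixed, then

$$\big|E'/\sqrt{h'}\big|\le(2n)^n\,\big|E/\sqrt h\big|,\tag{2.5}$$

so there are none when $n=1$.

We first make two estimates for a fixed $\sigma$. We may change variables affinely, subtract an affine function from $u$, and divide $u$ and all heights by $h$. These operations preserve $\Theta$, nearness, and ratios of volumes. So assume $c=0$, $E=B$, $h=1$ and $u=u_a$. Every attached section then satisfies

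$$S'\subset49n^2B,\qquad|\nabla u(a')|\le8,\qquad h'B\subset24nE'.\tag{2.6}$$

*Near sections.* Define $\Theta_\sigma=(2nM)^2\operatorname{tr}\nabla^2u$ at the points of $\Omega_2\cap49n^2B$ where $|\nabla u|\le8$, and $\Theta_\sigma=0$ elsewhere. If $\sigma'$ is near $\sigma$, then $S'-a'\subset2nM\sqrt{h'}B$, so $\Theta(a',h')\le\Theta_\sigma(a')$. On a line parallel to the $j$th axis, $\partial_ju$ is monotone. The integral of $\partial_{jj}u$ over the part of the line where $|\partial_ju|\le8$ is therefore at most $16$. Fubini's theorem gives

$$\int_\Omega\Theta_\sigma\le CM^2|Z_\sigma|.\tag{2.7}$$

*Far sections.* We claim that, for $M$ large enough,

$$\Big|\bigcup\{Z_{\sigma'}\mid\sigma'\text{ far from }\sigma\}\Big|\le\tfrac12|Z_\sigma|.\tag{2.8}$$

The function $\hat u(q)=\inf_{b\in\Omega}\{u(b)+9|q-b|\}$ is finite, convex and $9$-Lipschitzian on $\mathbb R^n$, and $\hat u\le u$ on $\Omega$. Let $\sigma'$ be far, and let $L'$ be the affine function tangent to $u$ at $a'$. Its slope is at most $8$, so

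$$\hat u(q)-L'(q)\ge\inf_{b\in\Omega}\{u_{a'}(b)+|q-b|\}\ge0.$$

If the left side is less than $3h'$, then $q-a'\in78nE'$ by (2.2) and (2.6). On the other hand, each $p\in S'$ has $p-a'\in2nE'$ and $\hat u(p)-L'(p)<h'$. It follows that

$$\Delta\hat u(p;y)\ge h'\quad\text{whenever }p\in S',\ y\notin80nE'.\tag{2.9}$$

The ellipsoid $E'/\sqrt{h'}$ has a semiaxis longer than $M$. By (2.5) it also has one of length at most $\mu=((2n)^n/M)^{1/(n-1)}$. Some coordinate vector $e_j$ has a component of size at least $n^{-1/2}$ along that short axis. Hence (2.9) applies to $y=se_j$ with $s=80n^{3/2}\mu\sqrt{h'}$, and

$$\Delta\hat u(p;se_j)\ge s^2/(C\mu^2)\quad\text{for all }p\in Z_{\sigma'}.$$

On a line parallel to $e_j$, the second derivative of $\hat u$ is a measure of mass at most $18$. The difference $\Delta\hat u(p;se_j)$ is at most $s$ times the mass within distance $s$ of $p$. The Hardy–Littlewood maximal function of this measure is thus at least $1/(C\mu^2)$ at $p$. By the weak-type maximal inequality, such points occupy length at most $C\mu^2$ on each line.

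All the cores in question lie in $49n^2B$. Integrating over lines and summing over $j$, we bound the left side of (2.8) by $C\mu^2$. This proves (2.8) for a suitable $M=M(n)$.

*Selection.* The heights in $\mathcal F$ are bounded, since $|S|\le|\Omega|$. Any subfamily $\mathcal G\subset\mathcal F$ therefore contains a countable family with disjoint cores such that every member of $\mathcal G$ is attached to one of its members. To obtain it, run through the dyadic ranges of heights in decreasing order. In each range, add a maximal collection whose cores are disjoint from one another and from those already chosen.

Apply this to $\mathcal F$, and call the selected sections generation $0$. Assign each member of $\mathcal F$ to a selected section to which it is attached. For each selected $\sigma$, repeat the selection and assignment within the family of far sections assigned to $\sigma$. This produces generation $1$, and we continue in the same way. By (2.8), the volumes of the cores in generation $k$ add up to at most $2^{-k}|\Omega|$.

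A section $(a',h')\in\mathcal F$ is either near some selected section or attached to a member of every generation. In the second case $a'$ belongs to

$$\bigcap_{k}\ \bigcup_{\sigma\text{ in generation }k}(c_\sigma+49n^2E_\sigma),$$

which is a null set. Let $\Theta^*=\infty$ on this set. Elsewhere let $\Theta^*$ be the sum of $\Theta_\sigma$ over all selected $\sigma$. The bound on its integral follows from (2.7). ∎

## 3. The upper bound

We return to $f=g\circ F$. The first step is the usual passage to a conjugate function with Lipschitz gradient; compare [8, Proposition 13.37].

**PROPOSITION 3.1.** *Let $(\bar x,\bar v)\in G$. There exist $r\ge1$, a closed ball $X$ around $\bar x$, and an open ball $\Omega$ around $\bar a=\bar v+r\bar x$ with the following properties. The conjugate $u$ of $\tilde f=f+\frac r2|\cdot|^2+\delta_X$ is finite, and it has a $1$-Lipschitzian gradient on $\Omega$. For $a\in\Omega$, the point $x=\nabla u(a)$ is interior to $X$ and satisfies*

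$$\tilde f(x)+u(a)=a\cdot x,\qquad a-rx\in\partial f(x).\tag{3.1}$$

*Every $(x,v)\in G$ close enough to $(\bar x,\bar v)$ arises in this way from $a=v+rx$.*

*Proof.* By [8, Proposition 13.32], the constraint qualification makes $f$ prox-regular and subdifferentially continuous at $\bar x$. That is, there are $r\ge1$ and a closed ball $X$ around $\bar x$ such that

$$f(x')\ge f(x)+v\cdot(x'-x)-\tfrac{r-1}2|x'-x|^2\tag{3.2}$$

whenever $x'\in X$, $v\in\partial f(x)$, and $(x,v)$ is close to $(\bar x,\bar v)$. Equivalently,

$$\tilde f(x')\ge\tilde f(x)+(v+rx)\cdot(x'-x)+\tfrac12|x'-x|^2\quad\text{for all }x'.\tag{3.3}$$

Thus $x$ is the only maximizer of $a\cdot x'-\tilde f(x')$ when $a=v+rx$.

For arbitrary $a$, a maximizer $x$ exists by compactness. Inequality (3.3) at $(\bar x,\bar v)$ gives $|x-\bar x|\le2|a-\bar a|$. For $a$ near $\bar a$, the point $x$ is therefore interior to $X$, and $v=a-rx$ belongs to $\partial f(x)$ and is near $\bar v$. So (3.3) applies. Adding two instances of (3.3) shows that $x$ is a $1$-Lipschitzian function of $a$. This function is a continuous selection of $\partial u$, and hence is the gradient of $u$. ∎

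**THEOREM 3.2.** *Let $m$ be a gauge and $\kappa$ a weight for which the series (1.5) converges. Suppose that $m(t)=1/t$, or that $f$ is of class $\mathcal C^{1,m}$. Then for almost every $(x,v)\in G$ and every $\xi$ with $f''_{x,v}(\xi)<\infty$,*

$$d(t)=o(t^2\kappa(t))\quad\text{and}\quad\liminf_{t\downarrow0}d(t)/t^2<\infty.\tag{3.4}$$

*If $f$ is Lipschitzian near such an $x$, then $\varphi_{x,v,t}(\xi)=o(\kappa(t))$ and $\liminf_{t\downarrow0}\varphi_{x,v,t}(\xi)<\infty$.*

*Proof.* Countably many neighborhoods of the kind in Proposition 3.1 cover $G$, and the mapping $a\mapsto(\nabla u(a),a-r\nabla u(a))$ is Lipschitzian. It is therefore enough to treat almost every $a\in\Omega$ in that proposition.

Fix $a\in\Omega_2$, the corresponding pair $(x,v)$, and $\rho>0$ such that the closed ball of radius $\rho$ around $a$ lies in $\Omega$. Set

$$f_0(z)=\tilde f(x+z)-\tilde f(x)-a\cdot z,\qquad u_0(y)=u(a+y)-u(a)-x\cdot y.$$

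Then $u_0$ is the conjugate of $f_0$, and $f_0(z)=f(x+z)-f(x)-v\cdot z+\frac r2|z|^2$ when $x+z\in X$.

From $f_0(t\xi')\ge t^2\xi'\cdot y-u_0(ty)$ we obtain

$$f''_{x,v}(\xi)+r|\xi|^2\ge2\xi\cdot y-y\cdot\nabla^2u(a)y\quad\text{for all }y.$$

Suppose $f''_{x,v}(\xi)<\infty$. Optimizing over multiples of $y$ yields a constant $\gamma\ge1$ with

$$(\xi\cdot y)^2\le\gamma^2\,y\cdot\nabla^2u(a)y\quad\text{for all }y.\tag{3.5}$$

The link with §2 is the implication

$$\gamma^2t^2\,\Theta(a,h)\le h\quad\Longrightarrow\quad d(t)\le\big(1+2(1+|v|)/\rho\big)h.\tag{3.6}$$

To prove it, note that its hypothesis and (3.5) give $t\xi\cdot y\le h$ whenever $a+y\in S(a,h)$. For arbitrary $y$, this applies to $y/\lambda$ with $\lambda=1+u_0(y)/h+|y|/\rho$. Therefore

$$\Phi(y):=t\xi\cdot y-u_0(y)-2h|y|/\rho\le h-h|y|/\rho\quad\text{for all }y.$$

As $\Phi(0)=0$, the maximum of $\Phi$ is attained at some $y$ with $|y|\le\rho$. For $z=\nabla u_0(y)$, the optimality condition reads

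$$|t\xi-z|\le2h/\rho,\qquad(t\xi-z)\cdot y=2h|y|/\rho.$$

By (3.1) at $a+y$, we have $f_0(z)=z\cdot y-u_0(y)=\Phi(y)\le h$. Hence $(x+z,\ f(x)+v\cdot z+h)\in\operatorname{epi}f$, and (3.6) follows.

The fixed-height case of Theorem 2.2 and Fatou's lemma show that, for almost every $a$, $\Theta(a,h)$ stays bounded along some sequence $h\downarrow0$. Taking $t^2=h/(\gamma^2(1+\Theta(a,h)))$ in (3.6) proves the second assertion in (3.4).

For the first assertion we count levels. When $h$ is small, $S(a,h)$ contains $a+\sqrt hB$, because $u_0(y)\le\frac12|y|^2$ for $|y|\le\rho$. We also have, for some $c$ independent of $h$,

$$S(a,h)\subset a+c\sqrt h\,m(\sqrt h)B.$$

For $m(t)=1/t$ this holds because $\Omega$ is bounded. For $f$ of class $\mathcal C^{1,m}$ it follows from $y\cdot z\le u_0(y)+f_0(z)$ and $f_0(z)=O(|z|^2m(|z|))$, on taking $z=\sqrt h\,y/|y|$. So there is an integer $l_0\ge0$ such that, for small $h$,

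$$m(\sqrt h)\le2^{i+1}\quad\Longrightarrow\quad-l_0\le\text{level of }(a,h)\le i+l_0.\tag{3.7}$$

Let $\Theta_l^*$ be the function given by Theorem 2.2 for level $l$, and let $k_i=\min\{\kappa(t_i),(i+1)^2\}$. The sequence $k_i$ is nondecreasing, and $\sum1/k_i<\infty$. Integrating term by term, we see that for almost every $a$ all the numbers $\Theta^*_l(a)$ are finite and

$$\sum_i\Theta^*_{i+l}(a)/k_i<\infty\quad\text{for every integer }l.$$

In particular $\Theta^*_{i+l_0}(a)=o(k_i)$. Since $k_i$ increases to infinity, it follows that

$$L_i:=1+\max_{-l_0\le l\le i+l_0}\Theta_l^*(a)=o(k_i).$$

Given $t\in(t_{i+1},t_i]$, take $h=\gamma^2t^2L_i$. By (1.4), $h\to0$ as $t\downarrow0$. Moreover $m(\sqrt h)\le m(t)\le2^{i+1}$. Thus (3.7) gives $\Theta(a,h)\le L_i$ for small $t$, and (3.6) gives $d(t)=O(t^2L_i)$. This is $o(t^2\kappa(t))$, because $k_i\le\kappa(t_i)\le\kappa(t)$.

Finally, if $f$ has Lipschitz constant $L$ near $x$, then $\varphi_{x,v,t}(\xi)\le2(1+L)d(t)/t^2$ for small $t$. The quotient is bounded below by (3.2), and $\kappa(t)\to\infty$. The last assertions follow. ∎

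## 4. The example and its consequences

Theorem 2.2 says that, within one level, $\Theta$ can exceed a large number $K$ on at most a fraction $C/K$ of the domain. To show that Theorem 3.2 is sharp, we make comparable events occur at many levels on disjoint sets. We build the conjugate of $f$ by concentrating parts of its Hessian on thin strips.

For a smooth convex function $u$ on $\mathbb R^2$ with $\partial_{11}u>0$, write

$$A=\partial_{11}u,\qquad\theta=\partial_{12}u/\partial_{11}u,\qquad\xi=(1,\theta).$$

Then $A\xi$ is the first row of the Hessian, and $\nabla^2u\ge A\,\xi\xi^T$. We shall use the identity

$$\Delta u(a;y)=\int_{-1}^1(1-|s|)\ y\cdot\nabla^2u(a+sy)y\ ds.\tag{4.1}$$

An *$\ell$-square* is a set $\ell(z+[0,1)^2)$ with $z\in\mathbb Z^2$. Matrices carry the operator norm.

**PROPOSITION 4.1.** *There is an integer $N_0$ with the following property. Let $N\ge N_0$ be an integer, and let*

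$$R=2^N,\quad\tau=R^{-10},\quad0<\ell\le1,\quad8N\le K\le R,\quad R^{-1}\le\delta\le1,\quad r=\delta/K.$$

*Suppose that $u\in\mathcal C^\infty(\mathbb R^2)$ satisfies*

$$R^{-1}I\le\nabla^2u\le RI,\qquad\operatorname{Lip}\nabla^2u\le\frac\tau{2\ell},\qquad A\ge\tfrac34,\qquad|\theta|\le1.\tag{4.2}$$

*Then there is a smooth function $u^+=u+\psi+\frac32\tau|\cdot|^2$, with associated $A^+,\theta^+,\xi^+$, such that:*

(a) *$|\psi|\le\ell^2$, $\ \tau I\le\nabla^2u^+\le\tau^{-1}I$, and $\operatorname{Lip}\nabla^2u^+\le R^{22}/\ell$.*

(b) *$|\theta^+-\theta|\le1/R$ and $A^+\ge A-Nr$. The average of $\max\{A^+-A,0\}$ over each $\ell$-square is at most $2Nr+6\tau$.*

(c) *There is a set $V$, filling at least the fraction $N/(16K)$ of each $\ell$-square, such that to each $a\in V$ correspond a number $p\in[\ell R^{-18},\ell]$ and a vector $y$ with $|y|\le2R^2p$ and*

$$\Delta u^+(a;y)\le2rp^2,\qquad A^+(a)\,\xi^+(a)\cdot y\ge\tfrac34\delta p.$$

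*Proof.* In this proof $C$ denotes absolute constants, and $N_0$ is taken large enough to absorb them. Note that $Nr\le\frac18$ and $r\ge R^{-2}$. Note also that $|y|\le2R^2p$ implies

$$\tau|y|^2\le4R^{-4}rp^2,\qquad\tau|y|\le2R^{-7}\delta p.\tag{4.3}$$

We define $\psi$ separately on each $\ell$-square $Q$, with support in the interior of $Q$.

*Splitting the Hessian.* Let $M$ be the value of $\nabla^2u$ at the center of $Q$. Put $\beta_0=1$ and $\beta_k=2^{-k}/R$ for $1\le k\le N$, and set

$$b=r\sum_{k=1}^N\beta_k,\qquad\bar\theta=\frac{M_{12}-b}{M_{11}},$$

$$\zeta=(1,\bar\theta),\qquad\zeta_0=(0,1),\qquad\zeta_k=(1,\bar\theta+\beta_k)\quad(1\le k\le N).$$

Comparison of entries shows that

$$M=(M_{11}-Nr)\zeta\zeta^T+\sum_{k=0}^N\mu_k\zeta_k\zeta_k^T,\tag{4.4}$$

where $\mu_k=r$ for $k\ge1$ and

$$\mu_0=\frac{\det M+b^2}{M_{11}}-r\sum_{k=1}^N\beta_k^2\ge R^{-1}-R^{-2}>0.$$

Moreover $\mu_0\le M_{22}\le R$, so $\sum\mu_k\le2R$. We have $|\bar\theta-M_{12}/M_{11}|\le1/(6R)$, and all the vectors $\zeta,\zeta_k$ have length at most $2$.

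*The perturbation.* Let $\|s\|$ be the distance from $s$ to $\mathbb Z$. Choose a smooth $1$-periodic function $\omega$ with mean $1$, with $0\le\omega\le K$ and $|\omega'|\le CK^2$, such that

$$\omega(s)=K\ \text{ if }\|s\|\le\frac1{4K},\qquad\omega(s)=0\ \text{ if }\|s\|\ge\frac1K.$$

Let $\Gamma$ be the periodic solution of $\Gamma''=\omega-1$ with $\Gamma(0)=0$. Then $|\Gamma|\le1$ and $|\Gamma'|\le1$.

Take a smooth cutoff $\chi$ with values in $[0,1]$, supported in the interior of $Q$ and equal to $1$ on the concentric square of side $3\ell/4$. We may assume that its derivatives of order $i\le3$ are bounded by $C\ell^{-i}$. Define

$$s_k=16^{-k}\ell R^{-12},\qquad p_k=\beta_ks_k,\qquad\nu_k(a)=\frac{\zeta_k\cdot a}{p_k},\qquad\psi=\chi\sum_{k=0}^N\mu_kp_k^2\,\Gamma(\nu_k).$$

Here $\ell R^{-18}\le p_k\le\ell R^{-12}$, so $|\psi|\le\ell^2$.

The terms of $\nabla^2\psi$ containing a derivative of $\chi$ have total size at most $CR^{-11}\le\tau$. Also $|\nabla^2u-M|\le\tau$ on $Q$. Consequently $\nabla^2u^+=H+P$ on $Q$, where $\tau I\le P\le5\tau I$ and

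$$H=(M_{11}-Nr)\zeta\zeta^T+\sum_{k=0}^N\mu_k\big(1-\chi+\chi\,\omega(\nu_k)\big)\zeta_k\zeta_k^T.\tag{4.5}$$

By (4.4), $0\le H\le KM\le R^2I$. The third derivatives of $\psi$ are bounded by $C\sum\mu_kK^2/p_k\le CR^{21}/\ell$. This proves (a).

*Equidistribution.* Let $Q'$ be the concentric square of side $\ell/2$. For $i<k$ we have $|\det(\zeta_i,\zeta_k)|\ge\beta_i/2$ and $p_k\le p_i$. The linear mapping $(\nu_i,\nu_k)$ is therefore invertible, and the preimages of the unit grid squares have diameter at most $Cs_i\le C\ell R^{-12}$. Consider a nonnegative function of $(\nu_i,\nu_k)$ that is $1$-periodic in each argument. By counting those preimages, we see that its average over $Q$ or $Q'$ equals its mean over a period, up to a factor $1+O(R^{-12})$.

We can now prove (b). From (4.5),

$$A-Nr\le A^+\le A+6\tau+r\sum_{k=1}^N\omega(\nu_k),$$

and each $\omega(\nu_k)$ has average at most $2$ over $Q$. The ratio $H_{12}/H_{11}$ is a convex combination of $\bar\theta$ and the numbers $\bar\theta+\beta_k$, $k\ge1$. It thus lies within $1/(2R)$ of $\bar\theta$. Since $H_{11}\ge\frac58$, it differs from $\theta^+$ by at most $C\tau$. Likewise $|\theta-M_{12}/M_{11}|\le C\tau$ on $Q$. Altogether $|\theta^+-\theta|\le1/(2R)+1/(6R)+C\tau\le1/R$.

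*The strips.* For $1\le k\le N$ let

$$V_k=\Big\{a\in Q'\ \Big|\ \|\nu_k(a)\|\le\frac1{4K},\ \ \|\nu_i(a)\|\ge\frac1K+16^{i-k}\ \text{ for }0\le i<k\Big\}.$$

These sets are disjoint. We have

$$\sum_{i<k}2\big(K^{-1}+16^{i-k}\big)\le\tfrac14+\tfrac2{15}<\tfrac25.$$

Applying equidistribution to each pair $(i,k)$, we obtain $|V_k|\ge|Q'|/(4K)$. The set $V\cap Q:=\bigcup_kV_k$ therefore has the area required in (c).

For $a\in V_k$ take $p=p_k$ and $y=s_k(-\bar\theta,1)$. Then $|y|\le2s_k\le2R^2p$, and $\chi=1$ on the segment from $a-y$ to $a+y$. Furthermore

$$\zeta\cdot y=0,\qquad\zeta_i\cdot y=\beta_is_k,\qquad\nu_i(a+sy)=\nu_i(a)+16^{i-k}s.$$

If $i<k$, then $\omega(\nu_i)$ vanishes on the whole segment. If $i\ge k$, then $s\mapsto\omega(\nu_i(a+sy))$ is $1$-periodic with mean $1$, so its integral against $1-|s|$ over $[-1,1]$ equals $1$. By (4.1), (4.3) and (4.5),

$$\Delta u^+(a;y)\le rs_k^2\sum_{i\ge k}\beta_i^2+5\tau|y|^2\le\tfrac43rp^2+5\tau|y|^2\le2rp^2.$$

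Each term of (4.5) makes a nonnegative contribution to the first component of $H(a)y$, and the $k$th term contributes $rK\beta_ks_k=\delta p$. Hence

$$A^+(a)\,\xi^+(a)\cdot y\ge\delta p-5\tau|y|\ge\tfrac34\delta p.\qquad∎$$

Iterating this step gives the main result.

**THEOREM 4.2.** *Let $m$ be a gauge and $\kappa$ a weight for which the series (1.5) diverges. There exist a strictly convex function $f$ of class $\mathcal C^{1,m}$ on $\mathbb R^2$, whose gradient is a homeomorphism of $\mathbb R^2$, and a continuous vector field $\xi(v)=(1,\theta(v))$ with the following property. For almost every $v\in\mathbb R^2$, the function $f$ is twice epi-differentiable at the solution $x$ of $(\mathrm P_v)$, and*

$$f''_{x,v}(\xi(v))\le2,\qquad\text{but}\qquad\limsup_{t\downarrow0}\frac{\varphi_{x,v,t}(\xi(v))}{\kappa(t)}=\infty.\tag{4.6}$$

*Proof.* *Parameters.* For $j\ge1$ let

$$N_j=10^jN_0,\qquad R_j=2^{N_j},\qquad\tau_j=R_j^{-10}=1/R_{j+1},\qquad\kappa_j=\kappa(t_{20N_{j+1}}).$$

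Let $\ell_j$ be the largest power of $2$ not exceeding $t_{20N_j}$. By (1.4),

$$m(\ell_j)\ge R_j^{20},\qquad\ell_{j+1}\le t_{20N_{j+1}}\le2R_j^{-180}\ell_j.\tag{4.7}$$

The terms of (1.5) with $20N_{j+1}\le i<20N_{j+2}$ add up to at most $1800N_j/\kappa_j$. Hence $\sum N_j/\kappa_j=\infty$.

Let $J=\{j\mid N_j/\kappa_j\ge j^{-2}\}$. Put $q_j=\min\{1,N_j/\kappa_j\}$ for $j\in J$, and $q_j=0$ otherwise. The numbers $T_j=1+q_1+\dots+q_j$ tend to infinity and satisfy $T_j\le j+1$. For $j\in J$ set

$$K_j=8N_jT_j/q_j,\qquad\delta_j=T_j^{-1/2},\qquad r_j=\delta_j/K_j.$$

Then $8N_j\le K_j\le8N_j(j+1)j^2\le R_j$ and $R_j^{-1}\le\delta_j\le1$. The series $\sum q_j/T_j$ diverges by the Abel–Dini theorem, whereas $\sum q_jT_j^{-3/2}\le\int_1^\infty s^{-3/2}ds=2$. Thus

$$\sum_{j\in J}\frac{N_j}{K_j}=\infty,\qquad\sum_{j\in J}N_jr_j\le\frac14,\qquad\delta_jK_j\ge8T_j^{1/2}\kappa_j\quad(j\in J).\tag{4.8}$$

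*The iteration.* Start with $u_1=\frac12|\cdot|^2$. For $j\in J$, obtain $u_{j+1}=u_j^+$ and a set $V^j$ from Proposition 4.1 with the parameters of index $j$. For $j\notin J$ let $u_{j+1}=u_j$. Denote the quantities associated with $u_j$ by $A_j,\theta_j,\xi_j$.

Hypothesis (4.2) holds at every stage. Its first two conditions follow inductively from (a) and (4.7). The other two follow from (b), since $A_j\ge1-\sum N_ir_i\ge\frac34$ and $|\theta_j|\le\sum1/R_i\le1$.

The functions $u_j$ converge locally uniformly to a convex function $u$. The functions $\theta_j$ converge uniformly to a continuous function $\theta$, with

$$|\theta-\theta_{j+1}|\le2\tau_j.\tag{4.9}$$

We take $\xi=(1,\theta)$, and we let $f$ be the conjugate of $u$.

*Smoothness.* Let $U_j$ be $u_j$ plus all the quadratic terms $\frac32\tau_i|\cdot|^2$ added at stages $i\ge j$. Then

$$|u-U_j|\le2\ell_j^2,\qquad0\le\nabla^2U_j-\nabla^2u_j\le4\tau_jI.\tag{4.10}$$

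The Hessians of $U_j$ and of its conjugate $U_j^*$ are both at most $2R_jI$, and $|f-U_j^*|\le2\ell_j^2$. So $f$ is finite, and the second differences of $u$ and of $f$ with step $z$ are at most $2R_j|z|^2+8\ell_j^2$.

For $\ell_j\le|z|\le\ell_{j-1}$, this bound is at most $10R_j|z|^2$, and $R_j\le m(|z|)^{1/2}$ by (4.7). Hence for all small $z$,

$$\Delta u(\cdot\,;z),\ \Delta f(\cdot\,;z)\le10|z|^2m(|z|)^{1/2}\le10|z|^{3/2}.$$

Both convex functions are therefore differentiable. Being conjugate, they are strictly convex, and their gradients are mutually inverse homeomorphisms. For small $z,w$ with $|w|=|z|$, convexity gives

$$(\nabla f(x+z)-\nabla f(x))\cdot w\le\Delta f(x;z+w)\le40|z|^2m(|z|).$$

Thus $f$ is of class $\mathcal C^{1,m}$. The solution of $(\mathrm P_v)$ is $x=\nabla u(v)$.

*The epi-derivative.* We have $\nabla^2u_j\ge\frac12\xi_j\xi_j^T$. Passing to the limit in (4.1) gives

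$$\Delta u(v;y)\ge\frac12\int_{-1}^1(1-|s|)\,(\xi(v+sy)\cdot y)^2\,ds.$$

At almost every $v$, the function $u$ has a second-order expansion. There the continuity of $\xi$ yields $y\cdot\nabla^2u(v)y\ge\frac12(\xi(v)\cdot y)^2$ for all $y$.

By [8, Theorem 13.21], a closed proper convex function is twice epi-differentiable at $x$ relative to $v$ exactly when its conjugate is so at $v$ relative to $x$. In that case the two second epi-derivatives, each multiplied by $\frac12$, are conjugate. Hence $f$ is twice epi-differentiable at $x=\nabla u(v)$, and

$$f''_{x,v}(\xi(v))=\sup_y\{2\xi(v)\cdot y-y\cdot\nabla^2u(v)y\}\le\sup_{s\in\mathbb R}\{2s-\tfrac12s^2\}=2.$$

*A set of full measure.* For $j\in J$, let $W_j$ be the union of the $\ell_{j+1}$-squares that meet $V^j$. It fills at least the fraction $N_j/(16K_j)$ of every $\ell_j$-square, and the grids are nested. So the part of an $\ell_i$-square that misses every $W_j$ with $j\ge i$ has relative area at most

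$$\prod_{j\in J,\ j\ge i}\Big(1-\frac{N_j}{16K_j}\Big)=0,$$

by (4.8). Almost every $v$ therefore lies in infinitely many of the sets $W_j$.

By (b) and (4.8), the function $\sum_j\max\{A_{j+1}-A_j,0\}$ is locally integrable. Hence $A_*=\sup_jA_j(v)\ge1$ is finite for almost every $v$. Fix a point $v$ with both properties.

*The lower bound.* Take a large $j$ with $v\in W_j$, and a point $a\in V^j$ with $|v-a|\le2\ell_{j+1}$. Let $p$ and $y$ correspond to $a$ as in (c). By (4.2) at stage $j+1$, translation by $v-a$ changes $\nabla^2u_{j+1}$ by at most $\tau_{j+1}$. Using (4.10), and then (4.3) and (4.7), we find

$$\Delta u(v;y)\le2r_jp^2+5\tau_{j+1}|y|^2+8\ell_{j+1}^2\le3r_jp^2.$$

In the same way $A_{j+1}(v)\,\xi_{j+1}(v)\cdot y\ge\frac23\delta_jp$. For $j$ large in terms of $A_*$, (4.9) and (4.3) now give

$$\xi(v)\cdot y\ge\frac{2\delta_jp}{3A_*}-2\tau_j|y|\ge\frac{\delta_jp}{2A_*}.$$

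Choose $t=8A_*p/K_j$. Fenchel's inequality gives

$$\begin{aligned}f(x+t\xi(v))-f(x)-t\,v\cdot\xi(v)&\ge t\,\xi(v)\cdot y-[u(v+y)-u(v)-x\cdot y]\\&\ge t\,\xi(v)\cdot y-\Delta u(v;y)\\&\ge4r_jp^2-3r_jp^2=r_jp^2.\end{aligned}$$

Dividing by $\frac12t^2$ and using (4.8), we obtain

$$\varphi_{x,v,t}(\xi(v))\ge\frac{\delta_jK_j}{32A_*^2}\ge\frac{T_j^{1/2}}{4A_*^2}\,\kappa_j.$$

Finally, $t_{20N_{j+1}}\le\ell_jR_j^{-19}\le t\le A_*\ell_j$. Thus $\kappa(t)\le\kappa_j$, and $t\to0$ as $j\to\infty$. Since $T_j\to\infty$, this proves (4.6). ∎

The two bounds combine into an exact criterion.

**THEOREM 4.3.** *Let $n\ge2$, let $m$ be a gauge, and let $\kappa$ be a weight. The following are equivalent.*

(a) *The series (1.5) converges.*

(b) *For every convex $f$ of class $\mathcal C^{1,m}$ on $\mathbb R^n$, almost every $(x,v)\in G$, and every $\xi$ with $f''_{x,v}(\xi)<\infty$, one has $\varphi_{x,v,t}(\xi)=o(\kappa(t))$.*

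(c) *Statement* (b) *holds with $O$ in place of $o$.*

*For $m(t)=1/t$, the equivalence remains true if $f$ ranges over all finite convex functions.*

*Proof.* Theorem 3.2 shows that (a) implies (b), and (b) implies (c). If (a) fails, add $\frac12(x_3^2+\dots+x_n^2)$ to the function in Theorem 4.2. The pairs $(x,v)$ that violate (c) then project onto a set of vectors $v$ of full measure, so they do not form a null subset of $G$. ∎

It remains to record what the example means for the results of [2]. The three parts of the next corollary concern Theorems 4.6, 4.5 and 4.3 of that paper, respectively.

**COROLLARY 4.4.** *For any gauge $m$, let $f$ be the function of Theorem 4.2 with $\kappa\equiv1$. For almost every $v$, the following hold at the solution $x$ of $(\mathrm P_v)$, with $\xi=\xi(v)$.*

(a) *For every $\eta$, the quotients (1.2) have a finite lower limit and upper limit $\infty$, both pointwise and in the epigraphical sense. The parabolic derivative thus fails to exist, even if infinite values are allowed.*

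(b) *If $F:\mathbb R\to\mathbb R^2$ is any $\mathcal C^2$ mapping with $F(0)=x$ and $F'(0)=\xi$, then $f\circ F$ is not twice epi-differentiable at $0$, although the basic constraint qualification holds.*

(c) *The convex set $\operatorname{epi}f$ contains no arc of the form $(x,f(x))+t(\xi,v\cdot\xi)+O(t^2)$, $t\downarrow0$.*

*Proof.* Write $\varphi_t=\varphi_{x,v,t}(\xi)\ge0$. By Theorem 4.2, and by Theorem 3.2 with the gauge $1/t$, we have $\limsup\varphi_t=\infty$ and $\liminf\varphi_t<\infty$ for almost every $v$. Since $f$ is of class $\mathcal C^1$, the quotient (1.2) equals $\varphi_t+v\cdot\eta+o(1)$, uniformly for bounded $\eta$. This gives (a). An arc as in (c) would force $\varphi_t=O(1)$, so (c) holds too.

For (b), consider the second-order quotient of $f\circ F$ at $0$ relative to its derivative $v\cdot\xi$. At an argument $s\in[\frac12,2]$ it equals $s^2\varphi_{ts}+O(1)$. Its lower epi-limit at $s=1$ is therefore finite. By convexity, $t^2\varphi_t$ is nondecreasing in $t$, so $s^2\varphi_{ts}\ge\frac14\varphi_{t/2}$. The upper epi-limit at $s=1$ is therefore infinite. ∎

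The smoothness in this corollary cannot be raised to a Lipschitz gradient. If $\nabla f$ is locally Lipschitzian, the functions $\varphi_{x,v,t}$ are uniformly Lipschitzian on bounded sets for small $t$, so their epi-convergence is the same as pointwise convergence. The parabolic derivative then exists, and equals $f''_{x,v}(\xi)+v\cdot\eta$, wherever $f$ is twice epi-differentiable. For convex $f$ this is almost everywhere on $G$, by [3].

Nor can "almost every $v$" be replaced by "almost every $x$". By Alexandrov's theorem, the points $x$ in Corollary 4.4 form a set of Lebesgue measure zero. That set nevertheless contains the solution of $(\mathrm P_v)$ for almost every $v$.
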